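\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Psrc}{P_{\mathrm{src}}}
\newcommand{\Ptrg}{P_{\mathrm{trg}}}
\newcommand{\Porth}{P_{\mathrm{orth}}}
\newcommand{\Lsrc}{L_{\mathrm{src}}}
\newcommand{\Ltrg}{L_{\mathrm{trg}}}
\newcommand{\Lemp}{\widehat{L}_{\mathrm{trg}}}
\newcommand{\vfl}{v_{\mathrm{fl}}}
\newcommand{\Bfl}{B_{\mathrm{fl}}}
\newcommand{\vft}{v_{\mathrm{ft}}}
\newcommand{\Bft}{B_{\mathrm{ft}}}

\title{Two Data Points Separate First-Layer Tuning\\ from Full Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When target data is scarce, updating one layer of a pretrained network can work better than updating all of them. \citet{lee2023surgical} proved this for two-layer linear networks: there is a distribution shift on which, with high probability, first-layer tuning converges to zero target loss and full fine-tuning never attains it. This paper gives a half-page proof of their theorem, using a target distribution supported on two points. The only tools are a union bound and the solution formula for a scalar linear differential equation. The proof works in input dimension two for every sample size, and it bounds the loss of full fine-tuning away from zero uniformly in time. Intuitively, an example with label zero acts as weight decay on the trainable weights that it passes through, and decay of the head damages what was learned in pretraining.
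\end{abstract}

\section{Introduction}

Pretrained networks are often adapted to a shifted distribution using only a few labeled examples. These examples rarely exercise everything the network knows, so fitting them can destroy knowledge that is still needed at test time. \citet{lee2023surgical} proposed \emph{surgical fine-tuning}, which limits the damage by training a chosen block of layers and freezing the rest. Their main theorem (Theorem~1 of that paper) shows that training the first layer alone can be strictly better than training the whole network, however the latter is stopped.

Their proof, the only one we know of, mixes a high-dimensional source distribution with a distribution on a few new directions. For first-layer tuning it uses convergence of convex gradient flow, Hoeffding's inequality, and a general-position lemma. For full fine-tuning it combines two invariants of the flow \citep{du2018algorithmic,kumar2022fine} with a case analysis on the head, and then shows that a certain equality of norms has probability zero.

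We observe that none of these steps is needed if the new direction has \emph{label zero} and the source example is rare in the target. The training loss is then a single monomial, and full fine-tuning shrinks the head monotonically. The error on the source example can therefore only grow, and there is no need to rule out a later return of the head to its pretrained value.

Our main contribution is the resulting proof, which keeps the original model, random initialization, sampling procedure and algorithms, and relies on no earlier lemma. As a separate supplement, we give a short treatment of the high-dimensional examples of \citet{lee2023surgical}, correcting one of their hypotheses.

\section{Problem Setting: Fine-Tuning With and Without a Frozen Head}
\label{sec:setting}

We work in the setting of \citet[Section~3.2]{lee2023surgical}. The model is $f_{v,B}(x)=v^\top Bx$, with first layer $B\in\R^{k\times d}$ and head $v\in\R^k$. The source and target distributions $\Psrc,\Ptrg$ are distributions of pairs $(x,y)\in\R^d\times\R$. The losses $\Lsrc(v,B)$ and $\Ltrg(v,B)$ are the respective expectations of $(f_{v,B}(x)-y)^2$.

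\paragraph{Pretraining.}
The entries of $v$ and $B$ start as independent centered Gaussians, with arbitrary variances $\sigma_v^2>0$ and $\sigma_B^2>0$. Gradient descent on $\Lsrc$, in discrete or continuous time, produces weights $(\hat v,\hat B)$. It is a standing assumption of the original theorem that $\Lsrc(\hat v,\hat B)=0$, and we adopt it. Appendix~\ref{app:pretrain} checks that it holds almost surely for gradient flow on our source distribution.

\paragraph{Fine-tuning data.}
We draw $n$ examples $(x_i,y_i)$ from $\Ptrg$, independently of each other and of the initialization, and set $\Lemp(v,B)=\sum_{i=1}^n(f_{v,B}(x_i)-y_i)^2$.

\paragraph{Fine-tuning algorithms.}
Both algorithms start at $(\hat v,\hat B)$. First-layer tuning (fl) and full fine-tuning (ft) follow the flows
\begin{align*}
\partial_t\Bfl&=-\nabla_B\Lemp(\vfl,\Bfl), & \partial_t\vfl&=0,\\
\partial_t\Bft&=-\nabla_B\Lemp(\vft,\Bft), & \partial_t\vft&=-\nabla_v\Lemp(\vft,\Bft).
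\end{align*}
We write $(\vfl^\infty,\Bfl^\infty)$ for the limit of the first flow as $t\to\infty$.

\section{Analysis of First-Layer Tuning and Full Fine-Tuning}

Section~\ref{sec:main} states the theorem and describes the example behind it. Section~\ref{sec:mixture} returns to the original examples, and is not needed for the theorem.

\subsection{A Two-Point Shift: Why Training the Head Hurts}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $d=2$ and $k=1$. For every $\delta>0$ and every $n\ge1$, there are $\Psrc,\Ptrg$ such that, with probability at least $1-\delta$, first-layer tuning converges and
\begin{equation}
\label{eq:separation}
\inf_{t\ge0}\,\Ltrg(\vft(t),\Bft(t))\;>\;\Ltrg(\vfl^\infty,\Bfl^\infty)\;=\;0 .
\end{equation}
\end{theorem}

This contains Theorem~1 of \citet{lee2023surgical}, which asserts for each $\delta>0$ that some choice of $d,k,n,\Psrc,\Ptrg$ gives, with probability at least $1-\delta$, zero limiting loss for first-layer tuning and positive loss for full fine-tuning at all times. The infimum in \eqref{eq:separation} also excludes the possibility that the loss of full fine-tuning tends to zero.

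For $\delta<1$, the example is as follows. Let $e_1,e_2$ be the standard basis of $\R^2$, put $p=\delta/n$, and take
\begin{equation}
\label{eq:example}
\Psrc:\ (x,y)=(e_1,1),
\qquad
\Ptrg:\ (x,y)=
\begin{cases}
(e_1,1)&\text{with probability }p,\\
(e_2,0)&\text{with probability }1-p.
\end{cases}
\end{equation}
Both distributions obey the same labeling rule $y=e_1^\top x$, so this is a pure covariate shift, as in the original construction.

Intuitively, pretraining gets $e_1$ right and leaves a random weight on $e_2$. The fine-tuning sample most likely contains only $e_2$, and it asks the network to output zero there. First-layer tuning erases the random weight and touches nothing else. Full fine-tuning also shrinks the head, which spoils the prediction at $e_1$, and nothing in the sample pushes the head back. Appendix~\ref{app:main} contains the complete proof.

\subsection{Does the Separation Depend on Rare Source Examples?}
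\label{sec:mixture}

It does not. \citet{lee2023surgical} give the source half of the target mass, and hide part of it from the sample by making its dimension larger than $n$. The uniform conclusion \eqref{eq:separation} holds for these examples too. Below, $\Pi_R$ denotes orthogonal projection onto a subspace $R$.

\begin{proposition}
\label{prop:mixture}
Let $k=1$, and let $R,T\subseteq\R^d$ be orthogonal subspaces with $\dim R>n$ and $\dim T=m\ge1$. Suppose the inputs of $\Psrc$ and $\Porth$ have finite second moments and densities on $R$ and $T$ respectively. Suppose all labels are $y=w_*^\top x$, where $\Pi_Rw_*\ne0$. Then for $\Ptrg=\frac12(\Psrc+\Porth)$, with probability at least $1-2^m(3/4)^n$, first-layer tuning converges and \eqref{eq:separation} holds.
\end{proposition}

For $\delta<1$, the original sample size $n>10m\log(2/\delta)$ makes this probability at least $1-\delta$, because $(3/4)^{10}<1/e$. The hypothesis $\Pi_Rw_*\neq0$ replaces the original requirement that $w_*^\top x\ne0$ for every nonzero $x\in R$, which cannot be met when $\dim R\ge2$. The proof, in Appendix~\ref{app:mixture}, is a condensed version of the argument of \citet{lee2023surgical} with this point repaired.

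\section{Related Work}

\textbf{Parameter freezing.}
The theorem is due to \citet{lee2023surgical}. So are two ideas that we keep: forming the target by mixing the source with orthogonal inputs, and locating the failure of full fine-tuning in a changed head acting on unchanged features. Their analysis builds on \citet{kumar2022fine}, who compare full fine-tuning with last-layer tuning, show that features do not move outside the span of the training inputs, and illustrate this with $d=2$ and $k=1$. Both papers control the head through the balancedness invariant \citep{du2018algorithmic}. Our proof of Theorem~\ref{thm:main} uses monotonicity in its place.

\textbf{Fine-tuning dynamics.}
The reduction of linear networks to scalar differential equations is familiar from \citet{saxe2014exact}. For deep linear networks with balanced initialization, \citet{shachaf2021theoretical} show that the limit of full fine-tuning rescales the pretrained predictor outside the span of the data. Our example displays such a rescaling along the whole trajectory, without assuming balance. For ReLU networks, \citet{boursier2026two} show that training the layers on different timescales can learn a new feature while retaining pretrained ones.

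\textbf{Forgetting.}
\citet{mirzadeh2022wide} use two tasks with orthogonal inputs to show that a two-layer linear network can forget when a one-layer model does not. The same mechanism operates here. Our addition is the choice \eqref{eq:example}, which makes forgetting monotone and so yields the comparison at all times directly.

\section{Discussion}

The separation between first-layer tuning and full fine-tuning already occurs with three weights and one training example, and there it can be read off a scalar equation. Like the original theorem, this is an existence result for an idealized model. It does not say how often freezing the head helps on natural shifts.

The gap in example \eqref{eq:example} shrinks with $p$, but this is a matter of scaling. Replacing the target point $(e_1,1)$ by $(p^{-1/2}e_1,p^{-1/2})$ turns the coefficient of $(va-1)^2$ in the target loss \eqref{eq:losses} into $1$, and leaves both flows in the proof unchanged. Since $n$ only rescales time, the gap for $\delta\le1/2$ then has a positive lower bound that depends on the pretrained weights alone.

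\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
We may assume $\delta<1$. Take the distributions \eqref{eq:example} with $p=\delta/n\in(0,1)$, and write $B=(a,b)$, so that
\begin{equation}
\label{eq:losses}
\Lsrc=(va-1)^2,\qquad \Ltrg=p\,(va-1)^2+(1-p)\,(vb)^2 .
\end{equation}
Zero source loss means $\hat v\hat a=1$. Since $\Lsrc$ does not involve $b$, pretraining leaves $b$ at its Gaussian initial value, so $\hat b\ne0$ almost surely. By a union bound, all $n$ training examples equal $(e_2,0)$ with probability at least $1-np=1-\delta$. Assume both events. Then $\Lemp=nv^2b^2$, so both flows keep $a=\hat a$.

\medskip\noindent\textbf{A frozen head gives zero loss.}
First-layer tuning has $\partial_tb=-2n\hat v^2b$ with $\hat v\neq0$. Hence $b(t)=\hat b\,e^{-2n\hat v^2t}\to0$, and both terms of $\Ltrg$ vanish at the limit $(v,a,b)=(\hat v,\hat a,0)$.

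\medskip\noindent\textbf{A trained head shrinks and never recovers.}
Full fine-tuning has $\partial_tv=-2nb^2v$ and $\partial_tb=-2nv^2b$. Both $v^2$ and $b^2$ are nonincreasing, so the solution exists for all $t\ge0$. The first equation and $\hat v\hat a=1$ give
\begin{equation}
\label{eq:decay}
v(t)\,\hat a=\exp\Big(-2n\int_0^t b(s)^2\,ds\Big).
\end{equation}
By continuity there is $\tau>0$ such that $|v(t)b(t)|\ge|\hat v\hat b|/2>0$ on $[0,\tau]$. For $t\le\tau$, the second term of $\Ltrg$ is therefore at least $(1-p)(\hat v\hat b)^2/4$. For $t\ge\tau$, \eqref{eq:decay} gives $v(t)\hat a\le v(\tau)\hat a<1$, so the first term is at least $p\,(1-v(\tau)\hat a)^2$. Both bounds are positive and independent of $t$, which proves \eqref{eq:separation}.
\end{proof}

\subsection{Checking the Pretraining Assumption}
\label{app:pretrain}

We verify that gradient flow on $\Lsrc=(va-1)^2$ meets the standing assumption of Section~\ref{sec:setting}. With $q=va-1$, the flow is $\partial_tv=-2qa$, $\partial_ta=-2qv$. Thus $c=v^2-a^2$ is constant, and $c\ne0$ almost surely under Gaussian initialization. Since $\partial_tq=-2(v^2+a^2)q$ and $v^2+a^2\ge|c|$, we get $|q(t)|\le|q(0)|e^{-2|c|t}$. The identity $(v^2+a^2)^2=c^2+4(1+q)^2$ shows that $v$ and $a$ stay bounded. Their derivatives therefore decay exponentially, and the flow converges to a point with $q=0$.

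\subsection{Proof of Proposition~\ref{prop:mixture}}
\label{app:mixture}

\begin{proof}
Write $B=u^\top$ and $\hat w=\hat v\hat u$. The component of $u$ orthogonal to $R\oplus T$ neither moves nor affects any loss, so we may assume $\R^d=R\oplus T$. Then $\Ltrg$ is a positive definite quadratic form in the error $e=vu-w_*$. Also $\Lemp=e^\top He$, where $H=\sum_ix_ix_i^\top$ has range $S=\operatorname{span}(x_1,\dots,x_n)$. Zero source loss gives $\Pi_R\hat w=\Pi_Rw_*\ne0$, so $\hat v\ne0$ and $\hat w-w_*\in T$.

\medskip\noindent\textbf{Three properties of the sample and the initialization.}
We claim that with the stated probability,
\[
\text{(i) }\ \hat w-w_*\in S,\qquad
\text{(ii) }\ w_*\notin S,\qquad
\text{(iii) }\ \|\hat w\|\ne\|w_*\| .
\]
A vector with a density on a subspace almost surely avoids any fixed proper subspace of it, and we apply this to the samples one at a time.

For (i), let $N\sim\mathrm{Bin}(n,1/2)$ count the samples from $\Porth$. Markov's inequality gives $\Pr(N<m)\le2^m\,\mathbb{E}[2^{-N}]=2^m(3/4)^n$. When $N\ge m$, these samples almost surely span $T$.

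For (ii), there are fewer than $\dim R$ samples from $\Psrc$. Together with $\Pi_Rw_*$ they are thus almost surely linearly independent, so $\Pi_Rw_*\notin\Pi_RS$.

For (iii), we have $\|\hat w\|^2-\|w_*\|^2=\hat v^2\|\Pi_T\hat u\|^2-\|\Pi_Tw_*\|^2$. Since $\Lsrc$ does not involve $\Pi_Tu$, the vector $\Pi_T\hat u$ equals its Gaussian initial value and is independent of $\hat v$. The difference is therefore almost surely nonzero.

\medskip\noindent\textbf{First-layer tuning.}
The error obeys $\partial_te=-2\hat v^2He$. By (i) it starts in $S$, on which $H$ is positive definite, so $e(t)\to0$. Hence $u(t)\to w_*/\hat v$ and the limiting loss is zero.

\medskip\noindent\textbf{Full fine-tuning.}
The flow is $\partial_tv=-2u^\top He$, $\partial_tu=-2vHe$. It exists for all time, because the integral of its squared speed is at most the initial training loss. The equations show that $v^2-\|u\|^2$ is constant, and that $z^\top u$ is constant for each $z\perp S$. By (ii) we can choose $z\perp S$ with $z^\top w_*=1$. By (i) we also have $z^\top\hat w=1$, so $z^\top u(t)=1/\hat v$ for all $t$.

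Suppose the infimum in \eqref{eq:separation} is zero, so that $v(t_j)u(t_j)\to w_*$ along some sequence of times. Taking inner products with $z$ gives $v(t_j)\to\hat v$. Since $v^2-\|u\|^2$ is constant, $\|u(t_j)\|\to\|\hat u\|$. Thus $\|w_*\|=|\hat v|\,\|\hat u\|=\|\hat w\|$, contradicting (iii).
\end{proof}

\end{document}
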